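\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\algtext*{EndFor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\OPT}{\mathit{Opt}}

\begin{document}

\title{Approximation schemes for the MAXSPACE advertisement problem\\ with deadlines and slightly larger slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In MAXSPACE-RDV, ads compete for $K$ slots of size $L$. An ad $A_i$ has a size $s_i$, a frequency $w_i$, a release date, a deadline, and a value $v_i$ per copy. It is either rejected or shown in exactly $w_i$ distinct slots between its release date and its deadline, and the total value is to be maximized. A polynomial-time approximation scheme (PTAS) was known for constant $K$. We study the case in which $K$ is part of the input and polynomially bounded. If slots may be filled up to $(1+\eps)L$, we find a schedule whose value is at least $1-\eps$ times the optimum for slots of size $L$. The running time is polynomial when the prices $v_i/s_i$ are within a constant factor of each other, which includes the original objective of maximizing the occupied space. It is quasi-polynomial for arbitrary values. Frequencies, release dates and deadlines are unrestricted and are met exactly. We also prove that the extra space is necessary: with slots of size $L$ there is no PTAS unless $\mathrm{P}=\mathrm{NP}$, even if $w_i=1$ and $v_i=s_i$ for every ad.

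\textbf{keywords:} Approximation Scheme, Resource Augmentation, Hardness of Approximation, Scheduling of Advertisements, MAXSPACE.

\section{Introduction}

A website that sells space in a banner has to decide which campaigns to accept and when to show them. A campaign runs between two dates and asks for a given number of appearances, and it pays only if all of them are delivered. The banner changes often, so a planning period consists of many time slots.

We use the model of da Silva, Pedrosa and Schouery~\cite{source}, which extends that of Adler, Gibbons and Matias~\cite{adler}. There are slots $1,\dots,K$ of size $L$ and a set $\cala$ of ads. An ad $A_i$ has a \emph{size} $0<s_i\le L$, a \emph{value} $v_i>0$, a \emph{window} $W_i=\{r_i,\dots,d_i\}$ given by its release date and deadline, and a \emph{frequency} $1\le w_i\le|W_i|$. A \emph{schedule} selects some ads and places each selected $A_i$ in $w_i$ distinct slots of $W_i$. The \emph{load} of a slot is the total size of the ads in it, and the schedule is \emph{feasible} if no load exceeds $L$. The \emph{profit} of $A_i$ is $p_i=v_iw_i$. MAXSPACE-RDV asks for a feasible schedule of maximum total profit, and we denote this maximum by $\OPT$.

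The case $v_i=s_i$, in which the profit is the occupied space, is MAXSPACE-RD. Removing the deadlines from it gives MAXSPACE-R, and also removing the release dates gives MAXSPACE. As in~\cite{source}, we assume that $K$ is polynomially bounded, since a schedule lists the contents of every slot.

\subsection{Previous Works}

For MAXSPACE, Dawande, Kumar and Sriskandarajah~\cite{dawande} obtained the ratio $\frac14+\frac1{4K}$, and Freund and Naor~\cite{freund} obtained $\frac13-\eps$. G\'alvez, Oliva and Verdugo~\cite{galvez} improved this to $\frac12-\eps$ for arbitrary profits, and gave a PTAS under resource augmentation. These results do not allow release dates or deadlines.

Da Silva, Pedrosa and Schouery gave a PTAS for constant $K$, first for MAXSPACE-RD~\cite{lagos} and then for MAXSPACE-RDV~\cite{source}. For general $K$ they gave a $1/9$-approximation for MAXSPACE-R, and they left MAXSPACE-RDV as an open problem~\cite{source}. The latter is also the one-host case of the preemptive resource allocation problem of Sarpatwar, Schieber and Shachnai~\cite{sarpatwar}. They obtain a constant ratio when $v_i=s_i$ or when every frequency is a sufficiently small fraction of its window, and the ratio $\Omega(1/\log|\cala|)$ in general.

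MAXSPACE-RDV contains three classical problems. If $w_i=|W_i|$ for all ads, it is unsplittable flow on a path with uniform capacities, which has a PTAS~\cite{gmw}. If $s_i=L$, it is preemptive throughput maximization on one machine~\cite{lawler}. If $w_i=1$, it is the multiple knapsack problem with interval restrictions. Minimizing the largest load under interval restrictions has no PTAS unless $\mathrm P=\mathrm{NP}$~\cite{maack,maack2}. This does not imply hardness of approximating the profit, since a single overloaded slot can be repaired at a negligible loss.

\subsection{Our results}

Let $n=|\cala|+K$. We call $v_i/s_i$ the \emph{price} of $A_i$, and we write $\rho$ for the ratio between the largest and the smallest price. We prove the following.

\begin{itemize}
\item A schedule with profit at least $(1-\eps)\OPT$ and loads at most $(1+\eps)L$ can be found in time $n^{(\rho/\eps)^{O(1)}}$ (Theorem~\ref{thm:ptas}). This is a PTAS with larger slots whenever $\rho$ is bounded, and in particular for MAXSPACE-R and MAXSPACE-RD.
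\item For arbitrary values, the same guarantee is achieved in time $n^{(\eps^{-1}\log n)^{O(1)}}$ (Theorem~\ref{thm:qptas}).
\item Without larger slots, MAXSPACE-RD has no PTAS unless $\mathrm P=\mathrm{NP}$, even with unit frequencies, integer sizes and $L=O(K)$ (Theorem~\ref{thm:hard}).
\end{itemize}

Thus the schemes of~\cite{lagos,source} cannot be extended to general $K$ unless $\mathrm P=\mathrm{NP}$, and an arbitrarily small tolerance in the slot size removes the obstacle. If sizes are integers and $L$ is bounded by a constant, no tolerance is needed (Corollary~\ref{cor}).

The difficulty for an algorithm is that the copies of an ad may be scattered among those of ads with much shorter and much longer windows, while one missing copy forfeits the whole profit. Our dynamic program therefore never places copies. It selects ads and certifies the cut conditions of a flow problem, using only the sorted list of the amounts of space reserved in an interval. Polynomially many lists approximate all such lists with error $\eps/\log K$, which is small enough to be paid at every level of a recursion over time. Splitting time recursively and passing down simplified profiles follows Bansal, Chakrabarti, Epstein and Schieber~\cite{bansal}, and the random shift of the decomposition follows Arora~\cite{arora}.

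For the hardness result, we combine the PCP theorem with the monotone expanders of Bourgain and Yehudayoff~\cite{by}. This gives formulas whose incidences form a constant number of nested families of windows. Within a family, we make the ads with longer windows slightly larger, so that no ad can take the place of another.

Section~\ref{sec:dp} presents the dynamic program. Sections~\ref{sec:ptas} and~\ref{sec:qptas} derive the two schemes from it. Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:final} lists what remains open.

\section{A dynamic programming algorithm for selecting ads}\label{sec:dp}

In Sections~\ref{sec:dp}--\ref{sec:qptas}, we assume that $L=1$ and that $1/\eps\ge8$ is an integer. We obtain profit $(1-O(\eps))\OPT$ and loads $1+O(\eps)$, and the theorems follow by rescaling $\eps$. Running times omit a factor polynomial in the input length, logarithms are in base $2$, and $[m]=\{1,\dots,m\}$.

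The \emph{area} of $A_i$ is $a_i=s_iw_i$ and its \emph{laxity} is $\lambda_i=|W_i|-w_i$. For a set $X$ of ads, $s(X)$, $a(X)$ and $p(X)$ are its total size, area and profit. For a function $h$ on slots and a set $Q$ of slots, $h(Q)=\sum_{t\in Q}h(t)$.

We start by simplifying the sizes. Ads with $s_i\le\eps/n$ are set aside. All of them are scheduled at the end, which adds at most $\eps$ to each load. A remaining ad is \emph{large} if $s_i>\eps$ and \emph{small} otherwise. We round large sizes up to multiples of $\eps^2$ and small sizes up to multiples of $\eps^2/n$, and we keep the profits. Each size grows by a factor of at most $1+\eps$. The small ads form one \emph{class}, and the large ads of each size form one class, so there are at most $1/\eps^2$ classes.

Fix an optimal schedule, and let $O$ be the set of its ads that were not set aside. With the rounded sizes, its loads are at most $1+\eps\le 2$. It suffices to approximate $p(O)$.

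\subsection{Demands, cuts and sorted lists}

A \emph{fractional schedule} of $X$ gives each $A_i\in X$ numbers $x_{it}\in[0,1]$, for $t\in W_i$, that add up to $w_i$. Its load in slot $t$ is $\sum_i s_ix_{it}$. The \emph{demand} of $A_i$ on a set $Q$ of slots is the area that $A_i$ cannot place outside $Q$:
\[
D_i(Q)=s_i\,(w_i-|W_i\setminus Q|)^+=s_i\,(|W_i\cap Q|-\lambda_i)^+ .
\]
Let $D_X=\sum_{A_i\in X}D_i$. Each $D_i$ is a convex function of $|W_i\cap Q|$, so $D_X$ is supermodular. Lemma~\ref{lem:flow} combines the flow model of Horn~\cite{horn} with a rounding in the style of Shmoys and Tardos~\cite{st}.

\begin{lemma}\label{lem:flow}
Let $X$ be a set of ads of one class and let $h\ge0$. Then $X$ has a fractional schedule with load at most $h$ if and only if $D_X(Q)\le h(Q)$ for all $Q$. In polynomial time, we can test this condition and, if it holds, find a schedule of $X$ whose load is
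\begin{itemize}
\item at most $h+\eps$, if the class is small;
\item at most $h$, if the class is large and the values of $h$ are multiples of its size.
\end{itemize}
\end{lemma}

\begin{proof}
Join a source to each $A_i$ with capacity $a_i$, join $A_i$ to each $t\in W_i$ with capacity $s_i$, and join $t$ to a sink with capacity $h(t)$. The cheapest cut whose source side contains exactly the slots of $Q$ has capacity
\[
h(Q)+\sum_i\min\{a_i,\,s_i|W_i\setminus Q|\}=a(X)+h(Q)-D_X(Q).
\]
The equivalence and the test follow from the max-flow min-cut theorem.

Let $x$ be a fractional schedule, and number the ads by non-increasing size. Consider the constraints $0\le x'_{it}\le1$, $\sum_tx'_{it}=w_i$, and $\sum_{i\le k}x'_{it}\le\lceil\sum_{i\le k}x_{it}\rceil$ for all $k$ and $t$. They describe a flow with integer capacities, in which each slot is a path with one arc for each $k$. Since $x$ satisfies them, we can find an integral solution $x'$. For a large class, the last constraint of each slot gives the claim. For the small class, summation by parts shows that each load grows by at most $s_1\le\eps$.
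\end{proof}

A set of ads \emph{fits in capacity} $\beta$ if there are functions $h_c\ge0$, one for each class $c$, with three properties: $\sum_ch_c(t)\le\beta$ for all $t$; for a large class, the values of $h_c$ are multiples of its size; and the ads of class $c$ have total demand at most $h_c(Q)$ on every $Q$. Given these functions, Lemma~\ref{lem:flow} schedules the set with loads at most $\beta+\eps$.

From now on, a \emph{cut} is a boundary between two consecutive slots. An ad \emph{straddles} an interval $P$ if its window meets $P$ but does not contain it. In that case it also straddles every interval that contains $P$.

\begin{lemma}\label{lem:cuts}
For every set $X$ of ads and $\delta>0$, any interval can be divided by at most $2s(X)/\delta$ cuts so that each part is straddled by ads of $X$ of total size at most $\delta$.
\end{lemma}

\begin{proof}
Put weight $s_i$ on each of the two boundaries of $W_i$. Scan the boundaries inside the interval from left to right. Cut at the current boundary if the weight seen since the last cut, including the current weight, exceeds $\delta$. An ad straddles a part only if one of its boundaries is strictly inside that part.
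\end{proof}

Lemma~\ref{lem:net} is the reason why the dynamic program has few states. For constant $H$ and $\zeta$ of order $1/\log K$, it gives a family of polynomial size.

\begin{lemma}\label{lem:net}
For $m\ge1$ and $H\ge\zeta>0$, we can list in time $2^{O(H/\zeta+\log m)}$ a family $\calg(m,H,\zeta)$ of non-negative non-decreasing sequences with the following property. For every non-decreasing $g\colon[m]\to[0,H]$, some $g'$ in the family satisfies $g'\ge g$ and $\sum_{j\le k}(g'(j)-g(j))\le\zeta k$ for all $k\le m$.
\end{lemma}

\begin{proof}
Let $\xi=\zeta/3$ and round the values of $g$ up to multiples of $\xi$. The result is a sum of at most $T=\lceil H/\xi\rceil$ steps, where a step at position $y$ adds $\xi$ to all entries $j\ge y$. Let $n_e$ be the number of steps with position in $[2^e,2^{e+1})$. Move each of them left to the nearest of the real positions $2^e(1+z/n_e)$, $z=0,\dots,n_e-1$. This defines $g'$.

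Each move raises at most $2^e/n_e$ entries, all with index at least $2^e$. Hence the first $k$ entries grow in total by at most $\xi k+\sum_{2^e\le k}\xi2^e\le\zeta k$. There are at most $2^{T+1+\log m}$ choices for the numbers $n_e$, and then at most $\prod_e4^{n_e}\le4^T$ choices for the multisets of positions.
\end{proof}

\subsection{Plans}

Let $N$ be the power of two with $2K\le N<4K$. We shift all windows to the right by an \emph{offset} in $\{0,\dots,N/2-1\}$ and work with the slots $[N]$. Repeatedly halving $[N]$ gives a binary tree of intervals, called \emph{nodes}, with $\nu=1+\log N$ levels. The \emph{home} of an ad is the smallest node that contains its window.

Suppose that the home of $A_i$ is partitioned into intervals, called \emph{pieces}. Let $W_i^+$ be the union of the pieces that meet $W_i$, and let $W_i^-$ be the union of the pieces contained in $W_i$. Suppose also that the ads are divided into at most $\Gamma$ \emph{groups}, each within one class, and that a parameter $\eta>0$ is given. We replace $A_i$ by a \emph{proxy}, made of ads of size $s_i$, of one of three kinds.
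\begin{itemize}
\item The \emph{padded} proxy is one ad with window $W_i^+$ and laxity $\lambda_i$.
\item The \emph{trimmed} proxy is one ad with window $W_i^-$ whose frequency $\hat w$ is the largest frequency in the group of $A_i$. It exists only if $\hat w\le|W_i^-|$.
\item The \emph{split} proxy consists of $w_i$ ads with window $W_i^+$ and frequency $1$. It exists only if $W_i^+$ extends $W_i$ by at most $\eta|W_i|$ slots on each side.
\end{itemize}
Each group comes with a nonempty set of permitted kinds. A \emph{plan} consists of:
\begin{enumerate}
\item a partition $\calp_I$ of each node $I$ into pieces, such that every piece of a child is contained in a piece of its parent;
\item a permitted kind for each pair of a node and a group;
\item a set $X$ of ads, each of which has a proxy of the kind chosen for its home and group.
\end{enumerate}
The profit of the plan is $p(X)$, and the plan fits in capacity $\beta$ if its proxies do. It is a \emph{$(B,H)$-plan} if every partition has at most $B$ pieces and, for every node and group of the padded kind, the ads of $X$ with that home and group have total size at most $H$.

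\subsection{Computing a plan}

\begin{lemma}\label{lem:dp}
Fix the offset, the groups, $B,H\ge1$ and $0\le\beta\le2-\eps$. In time $n^{(BH\Gamma/\eps)^{O(1)}}$, we can find a plan that fits in capacity $\beta+2\eps$, together with its functions $h_c$. Its profit is at least that of every $(B,H)$-plan that fits in capacity $\beta$.
\end{lemma}

\begin{proof}
Let $\zeta=\eps/(\Gamma B^2\nu)$. Put $\zeta_c=\zeta$ for the small class and $\zeta_c=0$ for the large classes.

\emph{Options.} Fix a node $I$, a partition into at most $B$ pieces, a group and a permitted kind. Consider the ads with this home and group that have a proxy of this kind. Divide them into at most $B^2$ \emph{bundles} according to the window $V$ of the proxy. For each bundle we list some subsets $Y$.
\begin{itemize}
\item For trimmed proxies, the demand is determined by $s(Y)$, and for split proxies by $a(Y)$. These totals are multiples of $\eps^2/n$ and are at most $n^2$. For each total we list a most profitable subset, found by the knapsack recursion.
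\item For padded proxies of a large class, we list all subsets with at most $H/\eps$ ads.
\item For padded proxies of the small class, the demand on $Q$ is $\sum_{j\le|Q\cap V|}g_Y(j)$, where $g_Y(j)$ is the total size of the ads of $Y$ with $\lambda_i<j$. For each $g'\in\calg(|V|,H,\zeta)$ we list a most profitable $Y$ with $g_Y\le g'$. It is found by scanning the ads in order of non-decreasing laxity and recording the total size chosen so far, as in~\cite{lm}.
\end{itemize}
An \emph{option} for the node and its partition chooses a permitted kind for each group, and a listed subset for each resulting bundle.

Take a $(B,H)$-plan that fits in capacity $\beta$. In each bundle, we can replace its ads by a listed subset of at least the same profit while raising the demand on any $Q$ by at most $\zeta_c|Q\cap I|$. In total, the demand of the small class grows by at most $\Gamma B^2\nu\zeta|Q|=\eps|Q|$. We obtain a plan $\Pi$ that uses an option at each node, has at least the original profit, and fits in capacity $\beta+\eps$.

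\emph{States.} A \emph{state} of a node $I$ consists of a partition into at most $B$ pieces and, for each piece $P$ and class $c$, a non-decreasing sequence $g_{P,c}$ of length $|P|$. For a large class, the entries are multiples of its size in $[0,2]$. For the small class, the sequence belongs to $\calg(|P|,2,\zeta)$. The state describes the space reserved for the proper ancestors of $I$. Define
\[
\Phi_I^c(Q)=\sum_{P}\ \sum_{j\le|Q\cap P|}g_{P,c}(j).
\]
For an option at $I$, let $D_I^c$ be the total demand of its proxies of class $c$.

At a leaf $I=\{t\}$, an option is \emph{valid} for a state if
\begin{equation}\label{eq:leaf}
\sum_c\bigl(\Phi_I^c(\{t\})+D_I^c(\{t\})\bigr)\le\beta+\eps+\zeta .
\end{equation}
At a node with children $I'$ and $I''$, an option and two states of the children are \emph{valid} for a state of $I$ if the children's partitions refine that of $I$ and
\begin{equation}\label{eq:node}
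\Phi_I^c(Q)+D_I^c(Q)\le\Phi_{I'}^c(Q)+\Phi_{I''}^c(Q)+\zeta_c|Q|\qquad\text{for all $c$ and all }Q\subseteq I .
\end{equation}
Every term of~\eqref{eq:node} depends only on how many slots $Q$ has in each piece of the children, so there are only $n^{O(B)}$ cases to test for each class.

Working from the leaves to the root, we compute for each state the largest profit of valid choices in its subtree. We return the plan of the best state of the root. By Lemma~\ref{lem:net}, the numbers of states and options are within the stated time bound.

\emph{The returned plan fits.} Let $h_c(t)$ be the term of class $c$ in~\eqref{eq:leaf}. For a large class it is a multiple of the size. Given $Q$, add the inequalities~\eqref{eq:node} for the sets $Q\cap I$ over all internal nodes $I$. The functions $\Phi$ cancel except at the root and the leaves, and we get
\[
\sum_ID_I^c(Q)\le h_c(Q)+(\nu-1)\zeta_c|Q|,
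\]
where the sum is over all nodes. After adding $(\nu-1)\zeta_c$ to $h_c$, the plan fits in capacity $\beta+\eps+\nu\zeta\le\beta+2\eps$.

\emph{The plan $\Pi$ is considered.} By Lemma~\ref{lem:flow}, the proxies of $\Pi$ have a fractional schedule with loads at most $\beta+\eps\le2$ that is integral on the large classes. Let $u_I^c$ be the load of the proxies of class $c$ chosen at proper ancestors of $I$, and let $f_I^c$ be the load of those chosen at $I$. For a piece $P$ of $I$, let $g_{P,c}$ list the values of $u_I^c$ on $P$ in non-decreasing order. For the small class, replace this list by its approximation from Lemma~\ref{lem:net}. These states satisfy~\eqref{eq:leaf}.

To check~\eqref{eq:node}, note that $u_I^c+f_I^c$ is the function that defines the states of the children. We may assume that, in each piece of a child, $Q$ consists of slots where this function is smallest, because only the numbers of slots matter. Then
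\[
\Phi_{I'}^c(Q)+\Phi_{I''}^c(Q)\ge u_I^c(Q)+f_I^c(Q)\ge\Phi_I^c(Q)-\zeta_c|Q|+D_I^c(Q).\qedhere
\]
\end{proof}

\section{A PTAS with larger slots for a bounded price ratio}\label{sec:ptas}

After rounding, the ratios $p_i/a_i$ are within a factor $2\rho$ of each other. Thus, discarding a fraction $\delta$ of the area of a set discards at most a fraction $2\rho\delta$ of its profit. Let $\eta$ be the largest power of $1/2$ that is at most $\eps^4/(800\rho)$, and let
\[
b=3\log(1/\eta),\qquad H=2/\eta^2,\qquad B=\eta^{-3}(2bH/\eps+3).
\]
An ad is \emph{dense} if $w_i\ge\eta|W_i|$, and \emph{loose} otherwise. Each class is divided into two groups: its dense ads, which must be padded, and its loose ads, which must be split. Hence we may take $\Gamma=2/\eps^2$.

In Lemma~\ref{lem:structure}, we show that some $(B,H)$-plan is almost optimal. In Lemma~\ref{lem:repair}, we turn a plan into a schedule.

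\subsection{A plan with few pieces}

\begin{lemma}\label{lem:structure}
For some offset, there is a $(B,H)$-plan that fits in capacity $1+3\eps$ and has profit at least $(1-\eps)p(O)$.
\end{lemma}

\begin{proof}
\emph{The offset.} Choose the offset uniformly at random. For an ad $A_i$, let $z$ be the smallest power of two greater than $|W_i|/(2\eta)$. Suppose that its home $I$ satisfies $|W_i|<\eta|I|$. Then $z$ divides $|I|/2$ and $N/2$. Since $W_i$ contains the two middle slots of $I$, it contains a multiple of $z$. This has probability at most $|W_i|/z<2\eta$. Fix an offset for which such ads of $O$ have area at most $2\eta\,a(O)$, and discard them.

A remaining dense ad with home $I$ has $w_i\ge\eta^2|I|$. The area scheduled in $I$ is at most $2|I|$, so the remaining dense ads with home $I$ have total size at most $H$.

\emph{Crowded nodes.} The \emph{cells} of a node $I$ are the nodes inside it of length $\max\{1,\eta^3|I|\}$. For a node $C$, let $\pi(C)$ be the total size of the remaining dense ads that straddle $C$ and whose home has $C$ as a cell. An ad straddles at most two cells of its home, and never a single slot. As $2s_i\eta^3|I|\le2\eta a_i$ for each of these ads,
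\[
\sum_C\pi(C)\,|C|\le2\eta\,a(O).
\]
Call $C$ \emph{crowded} if $\sum_{C'\supseteq C}\pi(C')>\eps$. Descendants of a crowded node are crowded, and by the last inequality the crowded nodes cover at most $2\eta\,a(O)/\eps$ slots. Discard the ads whose home is crowded, without changing $\pi$, and let $X$ be the set of ads that remain. The total discarded area is at most $(2\eta+4\eta/\eps)\,a(O)$, so $p(X)\ge(1-\eps)p(O)$.

\emph{The partitions.} Let $C$ be a maximal crowded node, and consider the dense ads of $X$ that straddle $C$. Their homes are proper ancestors of $C$. Those whose home is at most $b$ levels above $C$ have total size at most $bH$. Each of the others straddles a cell $C'\supsetneq C$ of its home, and so it is counted in $\pi(C')$. They have total size at most $\eps$, by the maximality of $C$. By Lemma~\ref{lem:cuts}, at most $2bH/\eps+2$ \emph{special cuts} divide $C$ into \emph{blocks}, each straddled by dense ads of $X$ of total size at most $\eps$.

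To define $\calp_I$, divide $I$ into its cells, and divide each crowded cell at the special cuts inside it. A crowded cell lies in one maximal crowded node, so there are at most $B$ pieces. A cell of a child lies in a cell of the parent, and it is crowded whenever that cell is. Hence the partitions are nested as required. Finally, $W_i^+$ extends $W_i$ by at most $\eta^3|I|\le\eta|W_i|$ slots on each side, so the split proxies exist.

\emph{The load.} Place every proxy in the slots that its ad has in the optimal schedule, and place each padded proxy also in all slots of $W_i^+\setminus W_i$. This schedules all proxies. Fix a slot $t$. A dense ad with $t\in W_i^+\setminus W_i$ straddles the piece $P\ni t$ of its home. Let $C$ be the cell that contains $P$.

If $C$ is not crowded, the ad is counted in $\pi(C)$, and the sum of $\pi$ over the uncrowded nodes containing $t$ is at most $\eps$. If $C$ is crowded, then $P$ lies in the block containing $t$, and the ad straddles that block. In each of the two cases, the ads concerned have total size at most $\eps$. So they are all small, and the load of $t$ is at most $1+3\eps$. The loads of the classes serve as the functions $h_c$.
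\end{proof}

\subsection{From a plan to a schedule}

The copies of a split proxy may share a slot or fall outside the true window. We correct this by discarding a small area. We use the fact that a finite family of intervals has a subfamily with the same union that covers no point more than twice. We call it a \emph{thin subcover}.

\begin{lemma}\label{lem:repair}
Given a plan with ad set $X$ that fits in capacity $1+5\eps$, and its functions $h_c$, we can find in polynomial time a schedule with loads at most $1+7\eps$ and profit at least $(1-\eps)p(X)$.
\end{lemma}

\begin{proof}
Schedule the proxies by Lemma~\ref{lem:flow}. A padded proxy misses only $\lambda_i$ slots of $W_i^+$, so it has at least $w_i$ copies in $W_i$. Keep $w_i$ of these and delete its other copies. The dense ads are now correctly scheduled. Let $g\le1+6\eps\le2$ be the current load, and set $g=0$ outside $[N]$. The values of $g$ add up to $a(X)$.

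For a loose ad, let $T_i$ be $W_i$ extended by $2|W_i|$ slots on each side. Call the ad \emph{light} if $g(T_i)\le\eps|W_i|/4$, and \emph{heavy} otherwise. Let $U$ be the union of the intervals $T_i$ of the heavy ads. Each of them has $|T_i|=5|W_i|<20g(T_i)/\eps$, so a thin subcover gives
\[
|U|\le40\,a(X)/\eps .
\]

\emph{Heavy ads.} Let $Y$ be the heavy ads of one class, and let $f\le2$ be the load of their split proxies. Using Lemma~\ref{lem:flow}, greedily find a maximal $S\subseteq Y$ with $D_S(Q)\le f(Q)$ for all $Q$. Schedule $S$ in place of these proxies, and discard $R=Y\setminus S$. We claim that $a(R)\le10\eta|U|$.

The function $\sigma(Q)=f(Q)-D_S(Q)$ is non-negative and submodular, so $\sigma(Q\cup Q')\le\sigma(Q)+\sigma(Q')$. By maximality, each $A_i\in R$ has a set $Q_i$ with
\[
0\le\sigma(Q_i)<D_i(Q_i)\le w_i<\eta|W_i| .
\]
Let $R'\subseteq R$ give a thin subcover of the windows of $R$, and let $Q=\bigcup_{A_i\in R'}Q_i$. Then $\sigma(Q)\le2\eta|U|$.

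Let $S'$ be the ads of $S$ with positive demand on $Q$, and let $V\subseteq U$ be the union of the windows of $R'\cup S'$. Every ad of $R'\cup S'$ has $D_i(Q)>0$, and hence $|W_i\setminus Q|<w_i<\eta|W_i|$. Another thin subcover gives $|V\setminus Q|\le2\eta|U|$.

Obtain $V^+$ by extending each maximal interval $J$ of $V$ by $\lfloor\eta|J|\rfloor$ slots on each side. Then $|V^+\setminus Q|\le4\eta|U|$, and $V^+$ contains all copies of the split proxies of $R\cup S'$. Therefore
\[
a(R)+a(S')\le f(V^+)\le f(Q)+8\eta|U|=D_S(Q)+\sigma(Q)+8\eta|U|\le a(S')+10\eta|U| .
\]
This proves the claim. Over all classes, we discard an area of at most $400\eta\,a(X)/\eps^3$, and so a profit of at most $\eps\,p(X)$. The dense ads and the kept heavy ads together have load at most $g+\eps$.

\emph{Light ads.} Remove their proxies, and insert the light ads in order of non-decreasing window length. Consider the turn of $A_i$. An earlier light ad with a copy in $W_i$ had its whole proxy inside $T_i$. These ads thus have total area at most $g(T_i)\le\eps|W_i|/4$, and they put a load above $\eps$ in at most $|W_i|/4$ slots of $W_i$. Also, $g$ exceeds $\eps$ in at most $|W_i|/4$ slots of $W_i$. So at least $|W_i|/2\ge w_i$ slots of $W_i$ have load at most $3\eps$. Place $A_i$ in $w_i$ of them. Their loads become at most $1+3\eps$.
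\end{proof}

\subsection{The complete algorithm}

Algorithm~\ref{alg} combines these steps, and Theorem~\ref{thm:ptas} states its guarantee.

\begin{algorithm}[ht]
\caption{Algorithm for MAXSPACE-RDV with larger slots and price ratio $\rho$.}\label{alg}
\begin{algorithmic}[1]
\State set aside the ads with $s_i\le\eps/n$ and round the other sizes
\For{each offset in $\{0,\dots,N/2-1\}$}
\State compute a plan by Lemma~\ref{lem:dp} with $\beta=1+3\eps$
\State turn the plan into a schedule by Lemma~\ref{lem:repair}
\EndFor
\State \Return the most profitable of these schedules, with the ads set aside added to it
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
For every $0<\eps\le1/2$ and every instance of MAXSPACE-RDV with price ratio $\rho$, a schedule with profit at least $(1-\eps)\OPT$ and loads at most $(1+\eps)L$ can be found deterministically in time $n^{(\rho/\eps)^{O(1)}}$.
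\end{theorem}

\begin{proof}
For the offset of Lemma~\ref{lem:structure}, Algorithm~\ref{alg} finds a plan with profit at least $(1-\eps)p(O)$. For every offset, the computed plan fits in capacity $1+5\eps$. By Lemma~\ref{lem:repair}, the returned schedule has profit at least $(1-2\eps)\OPT$ and loads at most $1+8\eps$. The time bound holds because $B$, $H$ and $\Gamma$ are polynomial in $\rho/\eps$. It remains to rescale $\eps$.
\end{proof}

\section{A quasi-polynomial scheme with larger slots for arbitrary values}\label{sec:qptas}

With arbitrary values, a small area may carry most of the profit. We therefore charge each discarded ad to ads of similar price, at the cost of more groups and more pieces.

Any single ad can be scheduled, so the largest profit $p_{\max}$ is at most $\OPT$. Delete the ads with $p_i<\eps p_{\max}/n$ from the instance and from $O$. This loses at most $\eps\OPT$. The remaining ratios $p_i/a_i$ are within a factor $n^3/\eps^2$ of each other. Divide the ads into $\Gamma=(\eps^{-1}\log n)^{O(1)}$ groups so that the ads of a group have the same class, ratios $p_i/a_i$ within a factor $2$, and frequencies within a factor $1+\eps$. Every group may be padded or trimmed. We use offset $0$, and we set $\gamma=\eps^2/12$ and $H=2/(\eps\gamma^2)$.

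Lemma~\ref{lem:trim} shows that a set of ads whose total size is too large for padding can be trimmed.

\begin{lemma}\label{lem:trim}
Let $G$ be the ads of $O$ with a given home $I$ and a given group, and let $g$ be their load in the optimal schedule. If $s(G)>H$, there are at most $1/\gamma$ cuts and a set $G'\subseteq G$ with $p(G')\ge(1-12\eps)p(G)$ such that the following holds. For every partition of $I$ that includes these cuts, the trimmed proxies of $G'$ exist and have a fractional schedule with load at most $g$.
\end{lemma}

\begin{proof}
Let $a=a(G)=g(I)$, and let $\hat w$ be the largest frequency in the group. Then $a\ge H\hat w/2$, and in particular $g\le2\le\gamma a$. Scan $I$ from left to right and close a \emph{segment} $S$ as soon as $g(S)\ge\gamma a$. Merge any remainder into the last segment. There are at most $1/\gamma$ segments, and each has $\gamma a\le g(S)\le3\gamma a$. Let $V_i$ be the union of the segments contained in $W_i$. Note that $V_i\subseteq W_i^-$ for every partition that includes the cuts between segments.

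First discard the ads with $g(W_i)\le\eps a$. Windows with the same home have a slot in common, so two of the discarded windows cover all of them. The discarded area is thus at most $2\eps a$. Every other ad has $g(V_i)\ge\eps a-6\gamma a\ge\eps a/2$.

Next, for each of the at most $\gamma^{-2}$ possible intervals $V$, consider the remaining ads with $V_i=V$. Discard them one at a time until at least a fraction $3\eps$ of their area is gone. Let $G'$ be what is left. Each ad has area at most $\hat w$, so the two steps discard an area of at most $5\eps a+\hat w/\gamma^2\le6\eps a$. This gives the bound on the profit.

Let $J$ be an interval that is a nonempty union of sets $V_i$ of ads of $G'$. Consider the ads that survived the first step and have $V_i\subseteq J$. Their windows lie in $J$ and its two neighboring segments, so their area is at most $g(J)+6\gamma a\le(1+\eps)g(J)$. Hence
\[
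\sum_{A_i\in G',\ V_i\subseteq J}s_i\hat w\le(1+\eps)^2(1-3\eps)\,g(J)\le g(J).
\]
By the supply--demand form of Hall's theorem, we can distribute each amount $s_i\hat w$ among the segments of $V_i$ so that each segment $S$ receives at most $g(S)$. Within a segment, spread every amount in proportion to $g$. The resulting load is at most $g$, and the fraction of a copy placed in a slot is at most $2\hat w/(\gamma a)\le4/(\gamma H)\le1$. This is a fractional schedule of the trimmed proxies, and it also shows that $\hat w\le|W_i^-|$.
\end{proof}

\begin{theorem}\label{thm:qptas}
For every $0<\eps\le1/2$ and every instance of MAXSPACE-RDV, a schedule with profit at least $(1-\eps)\OPT$ and loads at most $(1+\eps)L$ can be found deterministically in time $n^{(\eps^{-1}\log n)^{O(1)}}$.
\end{theorem}

\begin{proof}
We build a plan from $O$. For each node and group, let $G$ be as in Lemma~\ref{lem:trim}. If $s(G)>H$, we trim, using the set $G'$ and the cuts of that lemma. Otherwise we pad all of $G$, using the cuts of Lemma~\ref{lem:cuts} with $\delta=\eps/(\Gamma\nu)$. Let $\calp_I$ be given by all cuts inside $I$ that were chosen at $I$ or at its ancestors. This is a $(B,H)$-plan with $B=(\eps^{-1}\log n)^{O(1)}$ and profit at least $(1-12\eps)p(O)$.

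Place each padded proxy in the slots of its ad and in $W_i^+\setminus W_i$. Each node and group adds at most $\delta$ to the load of a slot. So only small ads get additional copies, and each load grows by at most $\eps$. The trimmed proxies stay within the load of their own set $G$. Hence the plan fits in capacity $1+2\eps$, where $h_c$ is the load of class $c$ in the optimal schedule, increased by $\eps$ for the small class.

Lemma~\ref{lem:dp} finds a plan with at least this profit that fits in capacity $1+4\eps$. By the two formulas for $D_i$, a padded or trimmed proxy has at least the demand of its ad on every set. So the selected ads themselves fit in capacity $1+4\eps$, and Lemma~\ref{lem:flow} schedules them. After adding the ads set aside, the loads are at most $1+6\eps$ and the profit is at least $(1-13\eps)\OPT$. It remains to rescale $\eps$.
\end{proof}

\begin{corollary}\label{cor}
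Suppose that the sizes and $L$ are integers, and that $L$ is bounded by a constant. Then, without larger slots, MAXSPACE-RDV has a PTAS for every constant price ratio, and a quasi-polynomial-time approximation scheme for arbitrary values.
\end{corollary}

\begin{proof}
If $\eps<1/L$, an integer load of at most $(1+\eps)L$ is at most $L$.
\end{proof}

\section{Hardness of MAXSPACE-RD without larger slots}\label{sec:hard}

The notation of this section is independent of Sections~\ref{sec:dp}--\ref{sec:qptas}. A \emph{formula} has an ordered list of Boolean variables and an ordered list of \emph{tests}. Each test is a satisfiable predicate on at most three variables. The \emph{size} of a formula is its number of variables plus its number of tests.

An \emph{incidence} is a pair $(e,x)$ such that test $e$ reads variable $x$. A formula has \emph{width} at most $k$ if its incidences are colored with $k$ colors so that any two incidences $(e,x)\ne(e',x')$ of the same color satisfy either $e<e'$ and $x<x'$, or $e>e'$ and $x>x'$. The coloring is given with the formula.

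In Section~\ref{sec:width}, we show that formulas of bounded width are hard to approximate. In Section~\ref{sec:red}, we encode them with ads.

\subsection{Formulas of bounded width}\label{sec:width}

We use three known results. In each of them, $\alpha_0>0$ is an absolute constant.
\begin{description}
\item[PCP theorem~\cite{as,almss}.] Given a formula with $m$ variables and at most $m$ tests, it is NP-hard to decide whether it is satisfiable or every assignment violates at least $\alpha_0m$ tests.
\item[Assignment testers~\cite{bghsv,dr,dinur}.] A circuit that accepts a nonempty set $\cald\subseteq\{0,1\}^m$ can be turned in polynomial time into a formula on the $m$ inputs and some additional variables, with two properties. Every string of $\cald$ extends to a satisfying assignment. Every assignment whose inputs are at Hamming distance $\delta m$ from $\cald$ violates at least a fraction $\alpha_0\delta$ of the tests. (This is the tester of~\cite[Section~9]{dinur}, with each constraint written as a constant number of Boolean tests.)
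\item[Monotone expanders~\cite{by}.] There is a constant $d$ such that, for every $m$, one can construct in time $m^{O(1)}$ a family of $d$ strictly increasing partial maps $\psi$ from $[m]$ to $[m]$ with the following property. For every $S\subseteq[m]$ with $|S|\le m/2$, at least $\alpha_0|S|$ pairs $(j,\psi(j))$ have exactly one element in $S$. (For bounded $m$, the map $j\mapsto j+1$ suffices.)
\end{description}
Our construction has three levels, two with polynomials and one with linear functions, as in~\cite{almss}. The way we order copies of a table, so that an expander on the copies remains monotone, comes from the replacement product of Dvir and Wigderson~\cite{dw}. All tuples are ordered lexicographically.

A \emph{monotone code} for $m$ bits consists of:
\begin{itemize}
\item nonempty ordered sets $\Omega_0$ and $\Omega$ with $|\Omega|\le3|\Omega_0|$;
\item strictly increasing maps $\phi_{i,j}\colon\Omega_0\to\Omega$, for $i\in[m]$ and $j\in[q]$;
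\item sets $\calc_0,\calc_1\subseteq\{0,1\}^{q\ell}$ at Hamming distance at least $q\ell/4$ from each other, recognized by circuits that can be built in time $(q\ell)^{O(1)}$.
\end{itemize}
We require that every $y\in\{0,1\}^m$ has a \emph{table} $f\colon\Omega\to\{0,1\}^\ell$ such that $\bigl(f(\phi_{i,j}(a))\bigr)_{j\in[q]}\in\calc_{y_i}$ for all $i\in[m]$ and $a\in\Omega_0$.

\begin{lemma}\label{lem:codes}
For every $m\ge4$, there is an explicit monotone code with $q=2$, $\ell=1$ and $|\Omega|=2^m$. There is also one with $q\ell=(\log m)^{O(1)}$ and $|\Omega|=m^{O(1)}$.
\end{lemma}

\begin{proof}
For the first code, let $\Omega_0=\{0,1\}^{m-1}$ and $\Omega=\{0,1\}^m$, and let $\phi_{i,j}$ insert the bit $j-1$ at position $i$. Let $\calc_b$ be the set of pairs of bits with parity $b$. The table is $f(\omega)=\langle y,\omega\rangle\bmod2$.

For the second code, let $h=\lceil\log m\rceil$, $k=\lceil\log m/\log h\rceil$ and $\Delta=kh$. Let $q$ be a prime in $(2\Delta,4\Delta]$. Choose distinct vectors $z_1,\dots,z_m\in\{0,\dots,h-1\}^k\times\{1\}$, and put
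\[
\Omega_0=[(k+1)qh]^{k+1},\qquad\Omega=[(k+2)qh]^{k+1},\qquad\phi_{i,j}(a)=a+jz_i .
\]
Translations are strictly increasing, $|\Omega|\le3|\Omega_0|$, and $|\Omega|=h^{O(k)}=m^{O(1)}$.

Write the elements of $\mathbb F_q$ as Hadamard codewords of length $\ell<2q$, which are at pairwise distance $\ell/2$. Let $\calc_b$ consist of the lists of values at $1,\dots,q$ of the univariate polynomials of degree at most $\Delta$ whose coefficient of degree $\Delta$ is $b$. Distinct polynomials differ at more than $q/2$ points, which gives the required distance.

Given $y$, interpolate in the first $k$ coordinates with individual degrees below $h$, and homogenize to degree $\Delta$ with the last coordinate. This gives a homogeneous polynomial $f$ over $\mathbb F_q$ with $f(z_i)=y_i$. The coefficient of $j^\Delta$ in $f(a+jz_i)$ is $f(z_i)$, so $f$ is a table for $y$.
\end{proof}

Let $F$ be a formula with $m$ variables and at most $m$ tests. An \emph{$M$-fold simulation} of $F$ with constant $C$ is a formula $F'$ of width at most $C$ and size at most $CmM$. It has distinguished variables $x(i,\mu)$, for $(i,\mu)\in[m]\times[M]$, which appear in lexicographic order. Two conditions must hold.
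\begin{enumerate}
\item[(i)] If $y$ satisfies $F$, the setting $x(i,\mu)=y_i$ extends to a satisfying assignment of $F'$.
\item[(ii)] If an assignment of $F'$ violates $\tau$ tests, there are assignments $y^1,\dots,y^M$ of $F$ that violate at most $C\tau$ tests in total, such that $x(i,\mu)\ne y_i^\mu$ for at most $C\tau$ pairs $(i,\mu)$.
\end{enumerate}
A \emph{simulator with multiplicity} $M(m)$ builds an $M(m)$-fold simulation, with an absolute constant, in time polynomial in $mM(m)$.

\begin{lemma}\label{lem:step}
Take either code of Lemma~\ref{lem:codes}. There is $m'=(q\ell)^{O(1)}$ such that a simulator with multiplicity $M'$ for formulas with $m'$ variables gives a simulator with multiplicity at most $m'M'|\Omega_0|$ for formulas with $m$ variables.
\end{lemma}

\begin{proof}
\emph{Local formulas.} Add trivial tests until $F$ has $m$ tests. We define $2m$ \emph{readers}. A reader $r$ has three indices $i(r,1),i(r,2),i(r,3)\in[m]$ and a predicate on three bits. For $r\le m$, all three indices equal $r$ and the predicate is always true. Reader $m+e$ has the variables and the predicate of test $e$, completed with ignored variables if necessary.

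Let $\cald_r$ be the set of strings $(z_0,z_1,z_2,z_3)$ for which there is a triple $(b_1,b_2,b_3)$ accepted by $r$ such that $z_u\in\calc_{b_u}$ for $u=1,2,3$, and $z_0$ is the bit $b_1$ repeated $q\ell$ times. Apply the assignment tester to $\cald_r$. Let $T=(q\ell)^{O(1)}$ bound the numbers of its variables and tests, over all possible predicates. Repeat its tests equally often so that their number is between $T/2$ and $T$.

Let $R=\lceil T/(q\ell)\rceil$. Add $R$ copies of each input, each tied to the input by an equality test. Index the copies by $(u,j,\kappa)\in\{0,1,2,3\}\times[q]\times[\ell R]$, and list them first. Add unused variables to reach $m'=5q\ell R$ variables, and call the result $G_r$. It has at most $m'$ tests. Since $q\ell R=\Theta(T)$, the tester gives the following property.
\begin{quote}
$(*)$ If an assignment violates $\tau$ tests of $G_r$, the copies are within Hamming distance $O(\tau)$ of a string of $\cald_r$ with every bit repeated $R$ times.
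\end{quote}
Let $G'_r$ be the $M'$-fold simulation of $G_r$.

\emph{The construction.} The formula $F'$ has three parts, listed one after the other.
\begin{enumerate}
\item For each reader $r$ and each $a\in\Omega_0$, take a copy of $G'_r$. Order the variables by $(r,v,a)$ and the tests by $(r,e,a)$, where $v$ and $e$ are positions in $G'_r$. Write $z(r,u,j,\kappa,\mu,a)$ for the distinguished variable $((u,j,\kappa),\mu)$ of this copy.
\item For $u\in\{1,2,3\}$ and $\omega\in\Omega$, add variables $f(r,u,j,\kappa,\mu,\omega)$. Add the tests
\[
z(r,u,j,\kappa,\mu,a)=f\bigl(r,u,j,\kappa,\mu,\phi_{i(r,u),j}(a)\bigr).
\]
\item Take a monotone expander on the $6mq$ triples $\iota=(r,u,j)$ of part 2. For each of its maps $\psi$, add the tests $f(\iota,\kappa,\mu,\omega)=f(\psi(\iota),\kappa,\mu,\omega)$ wherever $\psi(\iota)$ is defined and differs from $\iota$.
\end{enumerate}
Part 1 keeps the colors of the formulas $G'_r$. In part 2, and for each $\psi$ in part 3, both sides of the equality increase strictly with the index of the test. So $2+2d$ more colors suffice. The distinguished variables of $F'$ are $x(i,(j,\kappa,\mu,a))=z(i,0,j,\kappa,\mu,a)$ for $i\le m$. Thus $M=q\ell RM'|\Omega_0|$, and the size is $O(mM)$.

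For (i), let every $f(\iota,\cdot,\mu,\omega)$ hold the entry at $\omega$ of a table for $y$, with each bit repeated $R$ times. Define the variables $z$ by the tests of part 2 for $u\ge1$, and as $y_{i(r,1)}$ for $u=0$. Every copy of $G'_r$ can then be satisfied.

\emph{Condition (ii).} Take an assignment that violates $\tau$ tests. Let $f^*(\kappa,\mu,\omega)$ be a majority value of $f(\iota,\kappa,\mu,\omega)$ over $\iota$. By expansion, $O(\tau)$ variables $f$ disagree with $f^*$.

Apply (ii) to each copy of $G'_r$, and then apply $(*)$. For each $(r,\mu,a)$ we get a repeated string $(\hat z_0,\dots,\hat z_3)$ of $\cald_r$, with its accepted triple $(b_1,b_2,b_3)$. In total, $O(\tau)$ variables $z$ disagree with these strings.

For $i\in[m]$, consider the string $E(i,\mu,a)=\bigl(f^*(\kappa,\mu,\phi_{i,j}(a))\bigr)_{j,\kappa}$. Let $y_i^{\mu,a}$ be a bit $b$ such that the repeated version of $\calc_b$ is closest to this string. Each variable occurs in at most one test of part 2, so the triangle inequality gives
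\[
\sum_{r,\mu,a}\ \sum_{u=1}^3\operatorname{dist}\bigl(\hat z_u(r,\mu,a),\,E(i(r,u),\mu,a)\bigr)=O(\tau).
\]
Call $(r,\mu,a)$ \emph{bad} if $b_u\ne y^{\mu,a}_{i(r,u)}$ for some $u$. By the distance between $\calc_0$ and $\calc_1$, a bad triple contributes at least $q\ell R/8$ to the sum. Hence there are $O(\tau/(q\ell R))$ bad triples.

If $(r,\mu,a)$ is not bad, then $y^{\mu,a}$ satisfies the predicate of $r$. If also $r\le m$, all bits of $\hat z_0$ equal $y_r^{\mu,a}$. Using $y^{\mu,a}$ for each of the $q\ell R$ indices $(j,\kappa,\mu,a)$ therefore gives (ii).
\end{proof}

\begin{lemma}\label{lem:gap}
There are constants $k$ and $0<\alpha\le1$ such that, given a formula of width at most $k$ and size $K$, it is NP-hard to decide whether it is satisfiable or every assignment violates at least $\alpha K$ tests.
\end{lemma}

\begin{proof}
A formula of constant size is a $1$-fold simulation of itself. So Lemma~\ref{lem:step} with the first code gives a simulator with multiplicity $O(2^m)$. Applying it with the second code gives multiplicity $2^{(\log m)^{O(1)}}$. Applying it with the second code once more gives multiplicity $M=m^{O(1)}2^{(\log\log m)^{O(1)}}=m^{O(1)}$.

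Run the last simulator, whose constant we call $C$, on a formula from the PCP theorem. Satisfiability is preserved by (i). In the other case, (ii) shows that every assignment violates at least $\alpha_0mM/C$ tests, while the size is at most $CmM$.
\end{proof}

\subsection{From formulas to ads}\label{sec:red}

Take a formula as in Lemma~\ref{lem:gap}. Create $K$ slots: one for each variable in decreasing order, followed by one for each test in increasing order. The \emph{window} of an incidence $(e,x)$ runs from the slot of $x$ to the slot of $e$. The windows of one color are nested and have distinct endpoints. This is the usual way to turn monotone matchings into pages of a book embedding; see~\cite{dsw}. Set
\[
Z=(k+1)^{2k+1},\qquad\Lambda=2kK,\qquad P=\lceil32k^2Z/\alpha\rceil,\qquad L=P\Lambda .
\]
All ads have frequency $1$ and value equal to their size. They are of two sorts.

\emph{Tokens.} For each incidence $(e,x)$ of color $c\in[k]$ and each bit $b$, there is a token $(e,x,b)$ of \emph{type} $\theta=2c-b\in[2k]$. It has the window $W$ of the incidence and size
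\[
\Lambda\bigl(Z+(k+1)^\theta\bigr)+|W|\le2\Lambda Z .
\]

\emph{Fillers.} A \emph{label} of a variable $x$ is a bit $b$, and it \emph{requests} the tokens $(e,x,1-b)$ for all tests $e$ that read $x$. A label of a test $e$ is an assignment $y$ to its variables that satisfies $e$, and it requests the tokens $(e,x,y_x)$. Each request has at most $k$ tokens, all of different types. For each slot and each of its labels, there is a filler whose window is that slot alone. Its size is $L$ minus the total size of the request, which is more than $L/2$.

Call a slot of a feasible schedule \emph{good} if it contains a filler and has less than $\Lambda/2$ free space.

\begin{lemma}\label{lem:good}
A good slot contains exactly one filler and exactly the tokens requested by its label.
\end{lemma}

\begin{proof}
Two fillers do not fit together. Let $S$ be the request and let $S'$ be the tokens in the slot. Then
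\[
s(S)-\Lambda/2<s(S')\le s(S)<(|S|+1)\Lambda Z .
\]
Every token is larger than $\Lambda Z$, so $|S'|\le|S|\le k$. The terms $|W|$ thus contribute between $0$ and $\Lambda/2$ to each of $s(S)$ and $s(S')$. It follows that the integer $\sum(Z+(k+1)^\theta)$ is the same for $S$ and $S'$. Its digits in base $k+1$ count the tokens of each type. So $S'$ has one token of each type in $S$, and no others.

The slot is an endpoint of the window of each requested token. Any other token of the same type whose window contains the slot has a strictly longer window, and hence a strictly larger size. Since $s(S')\le s(S)$, we conclude that $S'=S$.
\end{proof}

\begin{theorem}\label{thm:hard}
There is a constant $\eps_0>0$ such that it is NP-hard to distinguish instances of MAXSPACE-RD with $\OPT=KL$ from those with $\OPT<(1-\eps_0)KL$. This holds even if all frequencies are $1$, all sizes are integers and $L=O(K)$. Hence there is no PTAS unless $\mathrm P=\mathrm{NP}$, and no quasi-polynomial-time approximation scheme unless all of $\mathrm{NP}$ can be solved in quasi-polynomial time.
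\end{theorem}

\begin{proof}
A satisfying assignment gives every slot a label, and no token is requested twice. The fillers of these labels and their tokens fill all slots exactly.

Let $\eps_0=\alpha/(8kP)$, and suppose that a feasible schedule has profit at least $(1-\eps_0)KL$. At most $2\eps_0PK$ slots have free space $\Lambda/2$ or more. Any other slot that is not good has no filler, so it holds tokens of total size at least $L/2$. There are at most $2kK$ tokens, so there are at most $8kZK/P$ such slots. Altogether, at most $\alpha K/(2k)$ slots are not good.

Give each variable with a good slot the label of its filler, and set the other variables arbitrarily. Suppose that the slots of a test $e$ and of all its variables are good. The label $y$ of $e$ must agree with the value $b$ of each of these variables $x$. Otherwise, by Lemma~\ref{lem:good}, the token $(e,x,1-b)=(e,x,y_x)$ would be in two slots. So $e$ is satisfied.

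Each slot that is not good affects at most $k$ tests, so at most $\alpha K/2$ tests are violated. The theorem follows from Lemma~\ref{lem:gap}.
\end{proof}

\section{Final remarks}\label{sec:final}

When the number of slots is part of the input, MAXSPACE-RD and MAXSPACE-RDV have no PTAS unless $\mathrm P=\mathrm{NP}$. With slots larger by a factor $1+\eps$, both can be approximated within $1-\eps$. This takes polynomial time for MAXSPACE-RD and for any constant price ratio, and quasi-polynomial time for arbitrary values.

We do not know whether the running time for arbitrary values can be made polynomial. The constant $\eps_0$ of Theorem~\ref{thm:hard} is very small, so that theorem does not determine the best ratio achievable without larger slots. Its proof uses both release dates and deadlines, and it does not exclude a PTAS for MAXSPACE-R.

\end{document}
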